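\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{xmpl}[thrm]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\ve}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}

\begin{document}

\title[A zero--one law for the $k$-NN rule]{A zero--one law for the $k$-NN rule and Nagata dimension, without completeness or the metric axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pestov has shown that the $k$ nearest neighbour classifier is universally consistent in a complete separable metric space exactly when the space is sigma-finite dimensional in the sense of Nagata. We weaken the hypotheses of this theorem and strengthen its conclusion. Let the domain be any metrizable Suslin space, and let the neighbours be ranked by a divergence, which need not be symmetric or obey the triangle inequality. Then these conditions are equivalent:
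\begin{enumerate}
\item the $k$-NN classifier is universally consistent,
\item every locally finite Borel measure has the strong Lebesgue--Besicovitch differentiation property,
\item the domain is sigma-finite dimensional.
\end{enumerate}
If they fail, then for each $\ve>0$ there is a single noiseless distribution under which, almost surely, the error exceeds $1-\ve$ for \emph{all} $n$ and $k$ with $k/n$ small enough. We characterize the domains where the error can tend to $1$. They include the Heisenberg group, and the plane with a suitable Bregman divergence. We also show that the Suslin hypothesis cannot be dropped, and refute a structural claim that Pestov had left undecided.
\end{abstract}

\maketitle

\section{Introduction}

The $k$ nearest neighbour rule labels a query point by a majority vote among the $k$ sample points closest to it. By Stone's theorem \cite{stone}, in Euclidean space the rule is universally consistent: whatever the distribution of the labelled data, the error tends to the Bayes error as $k\to\infty$ and $k/n\to0$, where $n$ is the sample size.

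For complete separable metric spaces, the range of validity of Stone's theorem is now known. C\'erou and Guyader \cite{CG} deduced consistency from the strong Lebesgue--Besicovitch differentiation property (see \cite[Sect.~2.3]{P} for the corrected statement). By the work of Preiss \cite{preiss83} and of Assouad and Quentin de Gromard \cite{AQ}, all measures have this property if and only if the space is sigma-finite dimensional in the sense of Nagata. Following the articles \cite{CKP,KP}, Pestov \cite[Theorems 1.1--1.3]{P} closed the circle. Given a space that is not sigma-finite dimensional and a sequence $k_n=o(n)$, he constructs a noiseless problem, tailored to that sequence, whose error tends to $1/2$ along a subsequence of sample sizes.

This leaves two questions. The first is how serious the failure is. The construction in \cite{P} does not exclude that another choice of $k$ would work, or that the rule does well at other sample sizes. A problem defeating all the usual sequences $(k_n)$ was known in Hilbert space \cite{CG,CKP}. But one could expect a milder failure in a doubling space such as the Heisenberg group, where ball averages always converge in measure \cite{AQ}.

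The second question is how much of the setting is needed. Completeness cannot be arranged by passing to the completion: a countable dense subset of $\ell^2$ is sigma-finite dimensional, and $\ell^2$ is not. Moreover, neighbours are often ranked by something other than a metric, such as relative entropy, a Bregman divergence, or a norm depending on the query. The following notion covers these cases. Its first argument is the query.

\begin{dfntn}\label{d:div}
A \emph{divergence} on a separable metrizable space $\Omega$ is a function $\rho\colon\Omega\times\Omega\to[0,\infty]$ such that
\begin{enumerate}
\item[(D1)] $\rho(x,y)$ is Borel in $x$ for each $y$, and continuous in $y$ for each $x$;
\item[(D2)] $\rho(x,x)=0$, and the balls $B_r(x)=\{y\colon\rho(x,y)<r\}$, $r>0$, form a neighbourhood base at $x$.
\end{enumerate}
\end{dfntn}

Every compatible metric is a divergence. Nagata dimension, in its formulation through disconnected families of balls, makes sense for divergences (Definition \ref{d:dim}). A metrizable space is \emph{Suslin} if it is a continuous image of a Polish space. All Borel subsets of complete separable metric spaces are Suslin.

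We write $L_{n,k}$ for the misclassification probability of the $k$-NN classifier, conditionally on the first $n$ terms of the sample path. Limits as $k/n\to0$ are taken over all pairs of integers $1\le k\le n$. In particular,
\[\liminf_{k/n\to0}L_{n,k}=\lim_{c\downarrow0}\ \inf\{L_{n,k}\colon 1\le k\le cn\}.\]
A learning problem is \emph{noiseless} if the label is a function of the point, so that its Bayes error is zero.

\begin{thrm}\label{th:equiv}
For a metrizable Suslin space $\Omega$ with a divergence, the following are equivalent.
\begin{enumerate}
\item The $k$-NN classifier is universally consistent.
\item If $\mu$ is a locally finite Borel measure and $f\in L^1(\mu)$, then for $\mu$-a.e.\ $x$,
\[\lim_{r\downarrow0}\frac1{\mu(B_r(x))}\int_{B_r(x)}f\,d\mu=f(x).\]
\item $\Omega$ is sigma-finite dimensional.
\item For every learning problem, $\limsup_n\E L_{n,1}$ is at most twice the Bayes error.
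\item There is $c<1$ such that every compactly supported noiseless problem satisfies $\liminf_{k/n\to0}\E L_{n,k}\le c$.
\end{enumerate}
\end{thrm}

For complete separable metric spaces, the equivalence of (1)--(4) is the theorem of \cite{P}. Condition (5) is new in that case too. It allows both $k$ and the sample sizes to be chosen with knowledge of the distribution, and it tolerates an error of $99\%$. That so little already forces universal consistency is our main result.

\begin{thrm}\label{th:main}
Let $\Omega$ be a metrizable Suslin space with a divergence, and suppose it is not sigma-finite dimensional. For every $\ve>0$ there is a compactly supported noiseless problem, with equiprobable labels, such that almost surely
\[\liminf_{k/n\to0}L_{n,k}>1-\ve.\]
This holds however the distance ties and the voting ties are broken.
\end{thrm}

Thus the supremum of $\liminf_{k/n\to0}\E L_{n,k}$ over noiseless problems is either $0$ or $1$. Since the conclusion is uniform in $k$, it covers fixed $k$, every sequence $k_n=o(n)$, and every such sequence selected from the data. We can also say exactly when the value $1$ is attained.

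\begin{thrm}\label{th:one}
For a metrizable Suslin space $\Omega$ with a divergence, the following are equivalent.
\begin{enumerate}
\item[(a)] For some noiseless problem with a non-atomic law and equiprobable labels, $L_{n,k}\to1$ almost surely as $k/n\to0$, under any tie-breaking.
\item[(b)] For some noiseless problem, $\limsup_{k/n\to0}\E L_{n,k}=1$.
\item[(c)] There is a non-empty closed $\Upsilon\subseteq\Omega$ in which no non-empty relatively open set is sigma-finite dimensional relative to $\Upsilon$ itself.
\end{enumerate}
\end{thrm}

Condition (c) holds in the Heisenberg group, in every infinite-dimensional separable Banach space, and in incomplete spaces such as $C[0,1]$ with the $L^2$ distance. Pestov \cite[Remark 3.13]{P} reads \cite{preiss83} as asserting that every complete separable metric space that is not sigma-finite dimensional has a subspace of this kind, and leaves the assertion unverified. We give a compact counterexample in Section \ref{s:one}. Consequently the $\ve$ in Theorem \ref{th:main} cannot be removed.

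Theorem \ref{th:equiv} is false for general separable metric spaces (Example \ref{ex:null}). It does have a consequence valid in all metric spaces. Call a finite measure \emph{tight} if it is concentrated on a sigma-compact set.

\begin{crllr}\label{c:tight}
In an arbitrary metric space, the $k$-NN classifier is consistent for all problems with a tight law if and only if every compact subspace is sigma-finite dimensional in itself.
\end{crllr}

For Bregman divergences the criterion turns on smoothness. A $C^2$ generator with positive definite Hessian always gives universal consistency, while for a suitable strongly convex $C^1$ generator on $\R^2$ the error can tend to one (Section \ref{s:bregman}).

Our proof of Theorem \ref{th:main} starts from the idea of Preiss \cite{preiss79}, as developed by Pestov \cite{P}, of nesting configurations in which one heavy point is close to many light clusters. We add two ingredients. The weights of the clusters are spread over many orders of magnitude, so that each value of $k/n$ suits only a few queries. And for Theorem \ref{th:one}, the heavy points are replaced by copies of the construction with the labels reversed.

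On the positive side, Assouad and Quentin de Gromard \cite{AQ} already prove differentiation theorems without the triangle inequality, and Hatko \cite{hatko} proves consistency in $\R^d$ for certain families of distances. Without symmetry, the usual extraction of a subcover of bounded multiplicity is impossible. We use fractional covers instead, borrowing from the work of Harutyunyan, Le, Newman and Thomass\'e \cite{HLNT} on directed graphs. The recent paper \cite{GPWW} continues \cite{P} in another direction, that of regression with unbounded responses.

Section \ref{s:prelim} fixes the setting. Section \ref{s:nagata} treats Nagata dimension and differentiation, and Section \ref{s:main} contains the main construction. The later sections give the remaining proofs and the examples.

\section{Preliminaries}\label{s:prelim}

\subsection{General setting}
Unless we say otherwise, $\Omega$ is a separable metrizable space with a divergence $\rho$. By (D1), $\rho$ is jointly Borel. By (D2), $\rho(x,y)>0$ for $x\ne y$. The restriction of $\rho$ to a subspace is again a divergence. We put $\bar B_r(x)=\{y\colon\rho(x,y)\le r\}$.

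A \emph{learning problem} is a pair $(\mu,\eta)$, where the \emph{law} $\mu$ is a Borel probability measure on $\Omega$ and $\eta\colon\Omega\to[0,1]$ is Borel. The labelled points $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ are i.i.d., with $X\sim\mu$ and $P[Y=1\mid X]=\eta(X)$. The Bayes error is $\ell^*=\E\min\{\eta(X),1-\eta(X)\}$. In a noiseless problem, $\eta$ takes values in $\{0,1\}$.

The $k$ nearest neighbours $X_{(1)}(x),\ldots,X_{(k)}(x)$ of $x$ are the points $X_i$, $i\le n$, with the smallest values of $\rho(x,X_i)$. Except where arbitrary tie-breaking is allowed, distance ties are broken as in \cite{CG,P}: we attach independent uniform variables $\xi_i\in[0,1]$ to the sample points and prefer the smaller $\xi_i$. The rule is \emph{consistent} for $(\mu,\eta)$ if $\E L_{n,k_n}\to\ell^*$ whenever $k_n\to\infty$ and $k_n/n\to0$. It is \emph{universally consistent} if this holds for every problem.

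\subsection{Implication (2)$\Rightarrow$(1)}\label{ss:21}
Call $x$ a \emph{Lebesgue point} of $f$ if $x\in\operatorname{supp}\mu$ and the $\mu$-average of $\abs{f-f(x)}$ over $B_r(x)$ tends to $0$ as $r\downarrow0$. Put
\[\Delta_{n,k}(x)=\E\,\frac1k\sum_{j=1}^k\abs{\eta(X_{(j)}(x))-\eta(x)}.\]
The next argument is known for metrics \cite{CG,CD}. We include it to show that it uses no metric axiom.

\begin{lmm}\label{l:leb}
If $x$ is a Lebesgue point of $\eta$, then $\Delta_{n,k}(x)\to0$ as $k/n\to0$.
\end{lmm}

\begin{proof}
Given $\ve>0$, choose $r_0>0$ so that $\int_B\abs{\eta-\eta(x)}\,d\mu\le\ve\mu(B)$ for all $B=B_r(x)$ with $r\le r_0$. Taking decreasing intersections, we get the same for $B=\bar B_r(x)$ with $0\le r<r_0$.

Let $k<n$, and order the pairs $(\rho(x,X_i),\xi_i)$ lexicographically. They are almost surely distinct. Given that the $(k+1)$-st pair is $(r,u)$, the $k$ nearest neighbours, listed in random order, are i.i.d.\ with law proportional to
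\[(1-u)\,\mu|_{B_r(x)}+u\,\mu|_{\bar B_r(x)}.\]
If $r<r_0$, the mean of $\abs{\eta-\eta(x)}$ under this law is at most $\ve$. If $r\ge r_0$, then $B_{r_0}(x)$ contains at most $k$ sample points. Since $\mu(B_{r_0}(x))>0$, the probability of the latter event tends to $0$ with $k/n$.
\end{proof}

Assume (2). Applying it to $\abs{\eta-q}$ for rational $q$ shows that almost every point is a Lebesgue point of $\eta$. Let $\hat\eta(x)$ be the mean label of the $k$ nearest neighbours of $x$. The labels are conditionally independent given the points and the $\xi_i$, so
\[\E\abs{\hat\eta(x)-\eta(x)}\le\Delta_{n,k}(x)+\frac1{2\sqrt k}.\]
Now (1) follows by dominated convergence from the standard bound $\E L_{n,k}-\ell^*\le2\E\abs{\hat\eta(X)-\eta(X)}$ \cite[Theorem 2.2]{DGL}.

\subsection{The remaining implications}
We prove (3)$\Rightarrow$(2) in Proposition \ref{p:diff}, and (2)$\Rightarrow$(4) in Section \ref{s:1nn}. Each of (1) and (4) gives (5) with $c=0$. Finally, (5)$\Rightarrow$(3) follows from Theorem \ref{th:main} and Fatou's lemma. Only this last implication uses the Suslin hypothesis.

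\section{Nagata dimension}\label{s:nagata}

\begin{dfntn}\label{d:dim}
A \emph{star} in $\Omega$ consists of points $x_1,\ldots,x_m$, its \emph{tips}, and a point $h$, its \emph{hub}, such that
\[\rho(x_j,h)<\rho(x_j,x_l)\quad\text{for all }j\ne l.\]
Its \emph{radius} is $\max_j\rho(x_j,h)$. For $A\subseteq\Omega$ and $s>0$, we write $\dim^s(A,\Omega)\le\delta$ if every star in $\Omega$ of radius less than $s$ with tips in $A$ has at most $\delta+1$ tips. The set $A$ is \emph{finite dimensional in $\Omega$} if this holds for some $s>0$ and $\delta\in\N$. It is \emph{sigma-finite dimensional in $\Omega$} if it is a countable union of such sets. For $A=\Omega$ we omit the words ``in $\Omega$''.
\end{dfntn}

The tips of a star are distinct, and if $m\ge2$ they differ from the hub. A family of balls is called \emph{disconnected} if none of them contains the centre of another. A star gives the disconnected family of closed balls with centres $x_j$ and radii $\rho(x_j,h)$, all containing $h$. Conversely, a finite disconnected family with a common point gives a star. So for metrics, Definition \ref{d:dim} is the usual one, by \cite[Proposition 3.2]{P}.

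We first remove the discontinuity of $\rho$ in the query variable, by the standard device of refining the topology. Fix a countable base $\mathcal V$ of non-empty open sets of $\Omega$. For $V\in\mathcal V$ put
\[a_V(x)=\inf_{y\in V}\rho(x,y),\qquad b_V(x)=\sup_{y\in V}\rho(x,y),\qquad c_V(x)=\inf_{y\notin V}\rho(x,y),\]
with $\inf\emptyset=\infty$. Let $\Omega'$ be the set $\Omega$ with the coarsest topology that contains the original one and makes all these functions continuous.

\begin{lmm}\label{l:top}
The function $\rho$ is continuous on $\Omega'\times\Omega$, and open subsets of $\Omega'$ are Borel in $\Omega$. If $\Omega$ is Suslin, so is $\Omega'$. If $\dim^s(A,\Omega)\le\delta$, then $A$ lies in a Borel set satisfying the same inequality.
\end{lmm}

\begin{proof}
By (D1), the infima and suprema can be taken over countable dense subsets, so $a_V,b_V,c_V$ are Borel. Hence $\Omega'$ has a countable base of Borel sets. It is homeomorphic to the graph of a Borel map $\Omega\to[0,\infty]^{\N}$. If $\Omega$ is Suslin, this graph is a Borel image of a Polish space, and so it is Suslin \cite[Sect.~14.A]{kechris}.

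Suppose $\rho(x,y)<\beta$. Then $b_V(x)<\beta$ for some $V\in\mathcal V$ containing $y$, and $\rho<\beta$ on the neighbourhood $\{b_V<\beta\}\times V$ of $(x,y)$. So $\rho$ is upper semicontinuous. The functions $a_V$ give lower semicontinuity in the same way.

Being a star of radius less than $s$ with a given hub is therefore an open condition on $(x_1,\ldots,x_m)\in(\Omega')^m$. So the closure of $A$ in $\Omega'$ is the required Borel set.
\end{proof}

In a metric space of dimension at most $\delta$, any finite family of small balls has a subfamily of multiplicity at most $\delta+1$ that covers the centres. Nothing of the sort holds for divergences.

\begin{xmpl}
Take a finite tournament and add a point $h$. For $x\ne y$, let $\rho(x,y)=1$ if $x\to y$ or $h\in\{x,y\}$, and let $\rho(x,y)=2$ otherwise. Two tips of a star would satisfy $\rho(x,x')=\rho(x',x)=2$, which never happens. So the dimension is zero. The balls of radius $3/2$ around the vertices all contain $h$, and a subfamily covers the vertices only if its centres dominate the tournament. There are tournaments whose smallest dominating set is as large as we please \cite{erdos}.
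\end{xmpl}

The remedy is to give weights to the balls. The next lemma is a local form of the theorem of \cite{HLNT} that the fractional domination number of a digraph is at most twice its independence number, and it can also be obtained from the first proof given there. We use instead the Motzkin--Straus inequality \cite{MS}: for non-negative weights on the vertices of a finite graph with independence number at most $\alpha$,
\begin{equation}\label{eq:ms}
\sum_{(i,j)\colon i=j\text{ or }i\sim j}w_iw_j\ \ge\ \frac1\alpha\Big(\sum_iw_i\Big)^2.
\end{equation}

\begin{lmm}\label{l:frac}
Let $\dim^s(A,\Omega)\le\delta$, and let $B_i=B_{r_i}(x_i)$, $i=1,\ldots,N$, where $x_i\in A$ and $0<r_i<s$. There are weights $w_i\ge0$ such that $\sum_iw_i\chi_{B_i}$ is at least $1$ at every centre $x_j$ and at most $2(\delta+1)$ everywhere.
\end{lmm}

\begin{proof}
Brouwer's theorem gives $w\in[0,1]^N$ with
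\[w_j=\max\Big\{0,\ 1-\sum_{i\ne j}w_i\chi_{B_i}(x_j)\Big\},\qquad j=1,\ldots,N.\]
Then $\sum_iw_i\chi_{B_i}(x_j)\ge1$ for all $j$, with equality if $w_j>0$.

Fix $y\in\Omega$. Let $I=\{i\colon y\in B_i,\ w_i>0\}$ and $W=\sum_{i\in I}w_i$. Join distinct $i,j\in I$ if $x_j\in B_i$ or $x_i\in B_j$. On an independent set we have $\rho(x_i,y)<r_i\le\rho(x_i,x_j)$ for $i\ne j$, so we get a star with hub $y$ and radius less than $s$. The independence number is thus at most $\delta+1$. By \eqref{eq:ms},
\[\frac{W^2}{\delta+1}\le2\sum_{j\in I}w_j\sum_{i\in I}w_i\chi_{B_i}(x_j)\le2W.\qedhere\]
\end{proof}

A maximal inequality follows. For metrics, such an inequality is known with the optimal constant \cite{aldaz}.

\begin{prpstn}\label{p:max}
Let $A$ be a Borel set with $\dim^s(A,\Omega)\le\delta$, and let $\mu,\nu$ be finite Borel measures. Then
\[\mu\{x\in A\colon\nu(B_r(x))>\mu(B_r(x))\text{ for some }r\in(0,s)\}\le2(\delta+1)\nu(\Omega).\]
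\end{prpstn}

\begin{proof}
Let $E_\ve$ be the Borel set of those $x\in A$ for which $\nu(B_r(x))>\mu(B_r(x))+\ve$ for some rational $r\in(0,s)$. Measures of open balls are left continuous in $r$, so the sets $E_\ve$ increase to the set in the statement as $\ve\downarrow0$. Fix $\ve$ with $a=\mu(E_\ve)>0$. For $x\in E_\ve$, let $B(x)$ be the ball given by the first suitable radius in a fixed enumeration of the rationals.

Draw $x_1,\ldots,x_N$ independently from $a^{-1}\mu|_{E_\ve}$. Given $x_i$, the other points fall in $B(x_i)$ independently, each with probability at most $\mu(B(x_i))/a$. By Hoeffding's inequality and a union bound over $i$, for large $N$ there is an outcome such that
\[\frac aN\,\#\{j\colon x_j\in B(x_i)\}\le\mu(B(x_i))+\ve<\nu(B(x_i))\quad\text{for all }i.\]
With the weights of Lemma \ref{l:frac},
\[a\le\frac aN\sum_j\sum_iw_i\chi_{B(x_i)}(x_j)\le\sum_iw_i\,\nu(B(x_i))\le2(\delta+1)\nu(\Omega).\qedhere\]
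\end{proof}

\begin{prpstn}\label{p:diff}
Let $A$ be sigma-finite dimensional in $\Omega$, let $\mu$ be a locally finite Borel measure, and let $f\in L^1(\mu)$. Then $\mu$-almost every point of $A$ is a Lebesgue point of $f$.
\end{prpstn}

\begin{proof}
By Lemma \ref{l:top}, we may assume that $A$ is Borel and $\dim^s(A,\Omega)\le\delta$. Countably many open sets of finite measure cover $\Omega$, so by (D2) we may assume that $\mu$ is finite. The support of $\mu$ has full measure because $\Omega$ is second countable.

Take a bounded continuous $g$ with $\|f-g\|_1<\ve$. For $x\in\operatorname{supp}\mu$, condition (D2) gives
\[\limsup_{r\downarrow0}\frac{\int_{B_r(x)}\abs{f-f(x)}\,d\mu}{\mu(B_r(x))}\le\sup_{0<r<s}\frac{\int_{B_r(x)}\abs{f-g}\,d\mu}{\mu(B_r(x))}+\abs{f(x)-g(x)}.\]
Let $t>0$. Apply Proposition \ref{p:max} with $d\nu=t^{-1}\abs{f-g}\,d\mu$ to the first term on the right, and Markov's inequality to the second. We find that the left side is at most $2t$ on $A$, outside a set of measure at most $(2\delta+3)\ve/t$. Let $\ve\to0$ and then $t\to0$.
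\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{s:main}

Let $\Omega$ be Suslin and not sigma-finite dimensional. We carry out two versions of one construction together. The \emph{pruned} version proves Theorem \ref{th:main}. The \emph{full} version, used for Theorem \ref{th:one}, needs the additional hypothesis
\begin{equation}\label{eq:nowhere}
\text{no non-empty open set is sigma-finite dimensional in }\Omega.
\end{equation}

\subsection{The construction of the learning problem}

\subsubsection{The indexing forest}
For $i\ge1$ put
\[v_i=\frac12\prod_{l=1}^i\frac1{2\,l^2\,16^{(l+1)l^2}},\]
so that $\log(1/v_i)=O(i^4)$. Choose integers $J(i)>i$ with $2^{-J(i)}\le2^{-i}v_i$. Fix $i_0\ge2$. In the pruned version we require $2^{1-i_0}<\ve$.

Every vertex $t$ of our forest has an integer \emph{type}, a \emph{weight} $w_t$, and a \emph{colour} in $\{0,1\}$. There are two roots, of type $i_0$ and weight $1/2$, one of each colour. A vertex $t$ of type $i$ has the following children.
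\begin{itemize}
\item One \emph{hub} $t0$. It has type $J(i)$, weight $2^{-i}w_t$, and the colour opposite to that of $t$.
\item \emph{Ordinary} children $t1,\ldots,tm$. They have type $i+1$ and the colour of $t$, and they come in $i^2$ groups. For $g=1,\ldots,i^2$, the $g$-th group has $16^{(i+1)g}$ members, each of weight
\[(1-2^{-i})\,i^{-2}\,16^{-(i+1)g}\,w_t.\]
\end{itemize}
This is the full forest. To get the pruned forest, delete all proper descendants of hubs.

The weights of the children of $t$ add up to $w_t$. Types strictly increase along every path, which has three consequences. A vertex $t$ has type at least $i_0+\abs t$, where $\abs t$ is its depth and roots have depth $0$. A vertex of type $i$ and its children have weights at least $v_i$. Distinct vertices of type $i$ are incomparable, so their total weight is at most $1$ and there are at most $1/v_i$ of them.

A \emph{branch} is a maximal descending path starting at a root. The branches form a compact metrizable space. Let $\lambda$ be the probability measure on it under which a branch passes through $t$ with probability $w_t$. For a vertex $t$ of type $i$,
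\begin{equation}\label{eq:later}
\lambda(\text{the branch has a hub after }t\mid\text{it passes through }t)\le\sum_{l\ge i}2^{-l}=2^{1-i}.
\end{equation}
Let $\kappa$ be the measure of the set of infinite branches. Then $\kappa=1$ in the full version, and $\kappa\ge1-2^{1-i_0}>1-\ve$ in the pruned one.

For $p>0$, call a vertex $t$ of type $i$ \emph{$p$-critical} if $4^{-i}p<w_t<4^ip$. The groups were introduced to obtain the following bound, which does not depend on $p$.

\begin{lmm}\label{l:crit}
For all $p>0$ and $N\ge1$, the branches containing a hub or a $p$-critical vertex at some depth $\ge N$ have measure at most
\[\theta_N=\sum_{l\ge N}(2^{-l}+l^{-2}).\]
\end{lmm}

\begin{proof}
Let $t$ have type $i$. An ordinary child of $t$ is $p$-critical when its weight lies in an open interval whose endpoints have ratio $16^{i+1}$. The weights in consecutive groups have exactly this ratio, so at most one group is $p$-critical. Given that a branch passes through $t$, its next vertex is therefore a hub or $p$-critical with probability at most $2^{-i}+i^{-2}$. If that next vertex has depth $l$, then $i\ge l$. Sum over $l\ge N$.
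\end{proof}

\subsubsection{Cells}
By Lemma \ref{l:top}, there is a continuous surjection $\varphi$ from a Polish space $M$ onto $\Omega'$. We run the exhaustion argument of \cite[Proposition 3.12]{P} in $M$, as is customary with Suslin sets.

Let $O$ be the union of all open $U\subseteq M$ for which $\varphi(U)$ is sigma-finite dimensional in $\Omega$. Countably many of these sets cover $O$, so $\varphi(O)$ is sigma-finite dimensional in $\Omega$. Hence the closed set $M_0=M\setminus O$ is non-empty. Moreover,
\begin{equation}\label{eq:big}
\begin{gathered}
\text{if $U\subseteq M_0$ is non-empty and relatively open,}\\
\text{then $\varphi(U)$ is not sigma-finite dimensional in }\Omega.
\end{gathered}
\end{equation}
Otherwise the open set $U\cup O$ would be contained in $O$. Under \eqref{eq:nowhere}, the set $\varphi(M_0)$ is dense in $\Omega$, since its complement lies in $\varphi(O)$.

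Fix a complete compatible metric on $M_0$ and any compatible metric on $\Omega$. They serve only to measure diameters. A \emph{cell} is a pair $(U,V)$, where $U\subseteq M_0$ is non-empty and relatively open, $V\in\mathcal V$, and $\varphi(U)\subseteq V$.

\begin{lmm}\label{l:split}
Let $(U,V)$ be a cell, $m\ge2$ and $\gamma>0$. There are cells $(U_j,V_j)$, $1\le j\le m$, and a set $V_0\in\mathcal V$ with the following properties.
\begin{enumerate}
\item[(i)] The sets $V_0,\ldots,V_m$ are disjoint subsets of $V$, and $\overline{U_j}\subseteq U$. All the $U_j$ and $V_j$ have diameter less than $\gamma$.
\item[(ii)] Let $1\le j\le m$, $x\in\varphi(U_j)$ and $y\in V_0$. Then $\rho(x,y)<\rho(x,z)$ whenever $z\notin V$, and whenever $z\in V_l$ with $l\notin\{0,j\}$.
\end{enumerate}
\end{lmm}

\begin{proof}
By (D2), $c_V>0$ on $V$. So $\varphi(U)$ is the union of the sets
\[A_q=\{x\in\varphi(U)\colon c_V(x)>1/q\},\qquad q=1,2,\ldots\]
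By \eqref{eq:big}, some $A_q$ is not finite dimensional in $\Omega$. It contains the tips $x_j=\varphi(u_j)$, where $u_j\in U$ and $1\le j\le m$, of a star of radius less than $1/q$. The hub $h$ of this star satisfies
\[\rho(x_j,h)<c_V(x_j),\qquad\rho(x_j,h)<\rho(x_j,x_l)\quad(l\ne j).\]
In particular, $h,x_1,\ldots,x_m$ are distinct points of $V$.

By Lemma \ref{l:top}, the inequalities $\rho(\varphi(u),y)<c_V(\varphi(u))$ and $\rho(\varphi(u),y)<\rho(\varphi(u),z)$ hold for all $u$ near $u_j$, $y$ near $h$ and $z$ near $x_l$. Take small enough basic neighbourhoods $V_0$ of $h$ and $V_l$ of $x_l$, and then small enough neighbourhoods $U_j$ of $u_j$.
\end{proof}

\subsubsection{The recursion}
Apply Lemma \ref{l:split} with $m=2$ to any cell, and assign the two resulting cells to the roots.

Suppose that a vertex $t$ with $m\ge2$ ordinary children has received a cell $(U_t,V_t)$. Apply the lemma to it with $\gamma=2^{-\abs t}$. This gives cells $(U_{tj},V_{tj})$ for the ordinary children and a set $V_{t0}$ for the hub. In the pruned version, choose a point $h_{t0}\in V_{t0}$. In the full version, put $U_{t0}=M_0\cap\varphi^{-1}(V_{t0})$. This set is non-empty because $\varphi(M_0)$ is dense, so the hub also receives a cell.

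The sets $V_t$ decrease along branches, and they are disjoint for incomparable vertices.

\subsubsection{The measure $\mu$ and the regression function $\eta$}
By Lemma \ref{l:crit}, almost every branch has finitely many hubs. To each such branch $\omega$ we assign a point $\psi(\omega)\in\Omega$. If $\omega$ is finite, it ends in a hub $t0$, and we set $\psi(\omega)=h_{t0}$. If $\omega$ is infinite, consider the sets $U_t$ for $t\in\omega$ from the last hub onwards, or from the root if there is no hub. Each contains the closure of the next, and their diameters tend to $0$. They have a unique common point $u\in M_0$, and we set $\psi(\omega)=\varphi(u)$. By construction,
\begin{gather}
\psi(\omega)\in V_t\iff t\in\omega,\label{eq:code}\\
\psi(\omega)\in\varphi(U_t)\quad\text{if $\omega$ is infinite, $t\in\omega$, and $\omega$ has no hub after }t.\label{eq:inU}
\end{gather}

By \eqref{eq:code} and the bound on diameters, $\psi$ is injective and continuous. Its domain is compact in the pruned version and sigma-compact in the full one, and the same is true of its range. Let $\mu$ be the image of $\lambda$ under $\psi$. Then $\mu(V_t)=w_t$. The measure $\mu$ is compactly supported in the pruned version and non-atomic in the full one.

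Let $\eta(\psi(\omega))$ be the final colour of $\omega$, that is, the colour of its root plus its number of hubs, modulo $2$. Put $\eta=0$ off the range of $\psi$. By \eqref{eq:code}, $\eta$ is Borel. Exchanging the two trees of the forest preserves $\lambda$ and reverses all colours, so $\mu\{\eta=1\}=1/2$.

\subsection{Properties of the sample path}
Write $S_n(A)=\#\{j\le n\colon X_j\in A\}$. Almost surely, all the $X_j$ lie in the range of $\psi$.

Let $F_i$ be the union of the sets $V_s$ over all hubs $s$ that are proper descendants of some $t0$ with $t$ of type $i$. In the pruned version $F_i$ is empty. If $t$ has type $i$, every sample point in $V_{t0}\setminus F_i$ is labelled with the colour of $t0$. By \eqref{eq:later} and the choice of $J(i)$,
\begin{equation}\label{eq:F}
\mu(F_i)\le2^{-i}\,2^{1-J(i)}\le2^{1-2i}v_i.
\end{equation}
This bound is the reason why the type jumps at a hub. We do not control which part of $V_{t0}$ is closest to a query, so the oppositely labelled part must be too light to affect the vote.

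\begin{lmm}\label{l:path}
Almost surely there is $i_1$ with the following property. If a vertex $t$ has children and has type $i\ge i_1$, and if $v_i<k/n\le4^{-i}w_t$, then
\[S_n(V_{t0})\ge k\qquad\text{and}\qquad S_n(F_i)<2^{-i}k.\]
\end{lmm}

\begin{proof}
For such $t,n,k$, the binomial variable $S_n(V_{t0})$ has mean $n2^{-i}w_t\ge2^ik\ge2k$. By the Chernoff bound, it is less than $k$ with probability at most $\exp(-2^{i-3}k)$. There are at most $1/v_i$ vertices of type $i$, and for each $k$ there are at most $k/v_i$ admissible values of $n$. So the probability that the first inequality fails somewhere at type $i$ is at most
\[v_i^{-2}\sum_{k\ge1}k\exp(-2^{i-3}k)=\exp\big(O(i^4)-2^{i-3}\big).\]

The averages $S_n(F_i)/n$ form a reverse martingale. By Doob's maximal inequality and \eqref{eq:F},
\[P\big[S_n(F_i)\ge2^{-i}v_in\text{ for some }n\big]\le\frac{\mu(F_i)}{2^{-i}v_i}\le2^{1-i}.\]
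Outside this event the second inequality holds, because $v_in<k$. Both bounds are summable in $i$, so the Borel--Cantelli lemma applies.
\end{proof}

\subsection{The error of the $k$-NN rule}
Fix a sample path in the range of $\psi$ that satisfies Lemma \ref{l:path}. The rest of the argument is deterministic. Let $N\ge\max\{i_1,2\}$, and let $n,k$ be any integers with
\begin{equation}\label{eq:p}
0<p:=k/n\le\min\{w_t\colon\abs t\le N\}.
\end{equation}

\subsubsection{The vertex at which the vote is decided}
Call a branch \emph{typical} if it is infinite and has no hub and no $p$-critical vertex at any depth $\ge N$. By Lemma \ref{l:crit}, typical branches have measure at least $\kappa-\theta_N$.

Weights decrease to $0$ along a typical branch. Let $t$ be its last vertex of weight at least $p$, let $i$ be the type of $t$, and let $t'$ be the next vertex. By \eqref{eq:p} we have $\abs t\ge N$, so $i\ge N$. The vertex $t'$ is ordinary, and neither $t$ nor $t'$ is $p$-critical. Hence
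\begin{equation}\label{eq:gap}
w_t\ge4^ip,\qquad v_i\le w_{t'}\le4^{-i-1}p\le4^{-N}p.
\end{equation}
In particular, Lemma \ref{l:path} applies to $t,n,k$.

\subsubsection{Crowded vertices}
The vertices $t'$ arising in this way are pairwise incomparable, since each is the first on its path to have weight less than $p$. So the sets $V_{t'}$ are disjoint. Call $t'$ \emph{crowded} if $S_n(V_{t'})\ge2^{-N}k$. There are at most $2^N/p$ crowded vertices, and by \eqref{eq:gap} their total weight is at most $2^{-N}$.

\subsubsection{The vote}
Let $\omega$ be a typical branch whose vertex $t'$ is not crowded, and let $x=\psi(\omega)$. Then $\eta(x)$ is the colour of $t$, and $x\in\varphi(U_{t'})$ by \eqref{eq:inU}.

By \eqref{eq:code}, every sample point lies either outside $V_t$ or in one of the sets $V_{tl}$, $l\ge0$. By Lemma \ref{l:split}(ii), a sample point outside $V_{t0}\cup V_{t'}$ is strictly farther from $x$ than every point of $V_{t0}$. The set $V_{t0}$ contains at least $k$ sample points. Therefore, under any tie-breaking, all $k$ nearest neighbours of $x$ lie in $V_{t0}\cup V_{t'}$.

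The neighbours in $V_{t0}\setminus F_i$ have the label $1-\eta(x)$. So the number of neighbours with the correct label is at most
\[S_n(V_{t'})+S_n(F_i)<2^{-N}k+2^{-i}k\le2^{1-N}k\le k/2,\]
and $x$ is misclassified.

\subsubsection{$N\to\infty$}
We have shown that $L_{n,k}\ge\kappa-\theta_N-2^{-N}$ for all pairs satisfying \eqref{eq:p}. Letting $N\to\infty$, we get almost surely
\begin{equation}\label{eq:final}
\liminf_{k/n\to0}L_{n,k}\ge\kappa.
\end{equation}
In the pruned version $\kappa>1-\ve$, which proves Theorem \ref{th:main}.\qed

\section{Spaces in which the error can tend to one}\label{s:one}

\begin{proof}[Proof of Theorem \ref{th:one}]
The implication (a)$\Rightarrow$(b) is clear.

(c)$\Rightarrow$(a). The closed subspace $\Upsilon$ is Suslin and satisfies \eqref{eq:nowhere}. Run the full version of the construction in $\Upsilon$, and use \eqref{eq:final} with $\kappa=1$.

(b)$\Rightarrow$(c). Let $(\mu,\eta)$ be the given problem and put $\Upsilon=\operatorname{supp}\mu$. Suppose that a non-empty relatively open $A\subseteq\Upsilon$ is sigma-finite dimensional in $\Upsilon$. By Proposition \ref{p:diff}, applied in $\Upsilon$, almost every $x\in A$ is a Lebesgue point of $\eta$. The problem is noiseless, so by Markov's inequality $x$ is misclassified with probability at most $2\Delta_{n,k}(x)$. Lemma \ref{l:leb} now gives $\limsup_{k/n\to0}\E L_{n,k}\le1-\mu(A)<1$, contradicting (b).
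\end{proof}

\begin{crllr}\label{c:baire}
Suppose that $\Omega\ne\emptyset$ has a Polish topology $\tau$, containing the given one, in which $\rho$ is jointly continuous. Suppose also that for all $m$ and $s>0$, every non-empty $\tau$-open set contains the tips of a star with $m$ tips and radius less than $s$. Then the conditions of Theorem \ref{th:one} hold.
\end{crllr}

\begin{proof}
The space $\Omega$ is Suslin. Stars survive small $\tau$-perturbations of their tips, so every finite dimensional set is $\tau$-nowhere dense. By Baire's theorem, (c) holds with $\Upsilon=\Omega$.
\end{proof}

\begin{xmpl}
The Heisenberg group with the Kor\'anyi metric contains arbitrarily large disconnected families of balls with a common point \cite{KR,SW}. Dilations and left translations move the corresponding stars into any open set and make their radii small. So Corollary \ref{c:baire} applies.
\end{xmpl}

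\begin{xmpl}
Let $\Omega$ be an infinite-dimensional separable Banach space, and let $\rho$ be the distance given by any continuous norm on it, with the topology of that distance. One example is $C[0,1]$ with the $L^2$ norm. By Kottman's theorem \cite{kottman}, every infinite-dimensional normed space contains arbitrarily many unit vectors at mutual distances greater than $1$. They form a star with hub $0$. After scaling and translating, we can apply Corollary \ref{c:baire}, with $\tau$ the Banach space topology.
\end{xmpl}

Condition (c) is strictly stronger than the failure of sigma-finite dimensionality.

\begin{xmpl}\label{ex:tree}
Let $W$ be the set of finite binary words, let $C=\{0,1\}^{\N}$, and give $\Omega=W\cup C$ the metric
\[\rho(x,y)=2\cdot2^{-\abs{x\wedge y}}-2^{-\abs x}-2^{-\abs y}.\]
Here $\abs x$ is the length of $x$, the word $x\wedge y$ is the longest common prefix, and $2^{-\infty}=0$. This is the completion of the vertex set of the binary tree whose edges between levels $n$ and $n+1$ have length $2^{-n-1}$. It is compact, the points of $W$ are isolated, and $C$ is ultrametric.

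\emph{No infinite set $A\subseteq C$ is finite dimensional in $\Omega$.} Let $z\in C$ be an accumulation point of $A$. Choose $x_1,\ldots,x_m\in A\setminus\{z\}$ so that the numbers $n_j=\abs{x_j\wedge z}$ are distinct and as large as we wish. Let $h\in W$ be a prefix of $z$ of length $n>\max_jn_j$. For $j\ne l$,
\[\rho(x_j,h)=2\cdot2^{-n_j}-2^{-n}<2\cdot2^{-\min\{n_j,n_l\}}=\rho(x_j,x_l).\]
This is a star with $m$ tips and arbitrarily small radius. Since $C$ is uncountable, it follows that $\Omega$ is not sigma-finite dimensional.

\emph{Every non-empty $\Upsilon\subseteq\Omega$ has a non-empty relatively open subset of dimension zero in $\Upsilon$.} If $\Upsilon$ meets $W$, take an isolated point. Otherwise $\Upsilon$ is ultrametric, so it contains no star with two tips, and we take $\Upsilon$ itself.

In this space, then, the limiting error on noiseless problems can be arbitrarily close to $1$ but cannot equal $1$. The example also refutes the claim discussed in \cite[Remark 3.13]{P}. Preiss's differentiation theorem is not affected.
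\end{xmpl}

\section{Metric spaces that are not Suslin}

\begin{xmpl}\label{ex:null}
We keep the notation of Example \ref{ex:tree}. It is a classical theorem of ZFC that there is an uncountable set $Z\subseteq C$ which is null for every non-atomic finite Borel measure on $C$; see \cite{miller}. Consider the separable metric space $W\cup Z$. It contains all the hubs used in Example \ref{ex:tree}, so it is not sigma-finite dimensional.

On the other hand, a non-atomic finite Borel measure on $Z$ induces such a measure on $C$ for which $Z$ has full outer measure. It must therefore vanish. So every locally finite Borel measure on $W\cup Z$ is purely atomic, and an atom is a Lebesgue point of every integrable function. Thus conditions (2) and (1) of Theorem \ref{th:equiv} hold, while (3) fails.
\end{xmpl}

\begin{proof}[Proof of Corollary \ref{c:tight}]
Necessity follows by applying Theorem \ref{th:equiv} to each compact subspace.

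For sufficiency, let the law be concentrated on a sigma-compact subspace $Z$, which is Suslin. If $Z$ were not sigma-finite dimensional in itself, Theorem \ref{th:main} would give a problem on a compact $K\subseteq Z$ for which the rule is inconsistent. This contradicts Theorem \ref{th:equiv} for $K$. So $Z$ is sigma-finite dimensional, and Theorem \ref{th:equiv} for $Z$ gives consistency.
\end{proof}

\section{A Bregman divergence on $\R^2$ under which the $k$-NN classifier fails}\label{s:bregman}

For a differentiable convex function $F$, write
\[D_F(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle.\]
We begin with the positive side. The shape condition below is the one in Morse's covering theorem \cite{morse}, and the proof is a form of Stone's cone argument.

\begin{prpstn}\label{p:convex}
Let $\rho$ be a divergence on an open set $\Omega\subseteq\R^d$. Suppose that for each $x$ there is an integer $q\ge1$ such that every ball $B_r(x)$ with $0<r<1/q$ is convex and lies between two open Euclidean balls centred at $x$ whose radii have ratio $q$. Then $\Omega$ is sigma-finite dimensional.
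\end{prpstn}

\begin{proof}
Let $A_q$ be the set of points for which a given $q$ works. Consider a star of radius less than $1/q$ with hub $h$ and tips in $A_q$. Let $x,x'$ be two tips with $\abs{x'-h}\le\abs{x-h}$. Choose $r<1/q$ with $\rho(x,h)<r\le\rho(x,x')$.

The ball $B_r(x)$ contains $h$, so it contains the open Euclidean ball of radius $\abs{x-h}/q$ around $x$. It omits $x'$, so by convexity it omits the point $h+\abs{x-h}\,(x'-h)/\abs{x'-h}$. Hence the unit vectors pointing from $h$ to the tips are at mutual distances at least $1/q$. Their number is bounded in terms of $q$ and $d$.
\end{proof}

\begin{crllr}
The $k$-NN classifier is universally consistent for each of the following divergences:
\begin{enumerate}
\item[(i)] $\rho(x,y)=\|y-x\|_x$, for any Borel family of norms on $\R^d$;
\item[(ii)] $\rho(x,y)=D_F(y,x)$ and $\rho(x,y)=D_F(x,y)$, where $F$ is $C^2$ with positive definite Hessian on an open convex subset of $\R^d$;
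\item[(iii)] $\rho(x,y)=\sum_{i\colon x_i>0}x_i\log(x_i/y_i)$ on the closed probability simplex in $\R^d$.
\end{enumerate}
\end{crllr}

\begin{proof}
By Theorem \ref{th:equiv}, it is enough to check sigma-finite dimensionality. Proposition \ref{p:convex} applies directly to (i). It applies to $D_F(y,x)$ by Taylor's formula and convexity in $y$. The other order reduces to this one through the identity $D_F(x,y)=D_{F^*}(\nabla F(y),\nabla F(x))$. Indeed, $\nabla F$ is a diffeomorphism onto an open set, on which the convex conjugate $F^*$ is $C^2$ with positive definite Hessian.

In (iii), condition (D2) follows from Pinsker's inequality. By (ii), applied to the negative entropy, the relative interior of each face is sigma-finite dimensional in itself. Suppose a star of finite radius has its tips there, and let $I$ be their common support. The hub satisfies $h_i>0$ for $i\in I$. Replacing $h$ by its normalized restriction to $I$ changes every $\rho(x_j,h)$ by $\log\sum_{i\in I}h_i\le0$, and gives a star inside the open face. So each open face is sigma-finite dimensional in the whole simplex.
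\end{proof}

With one derivative less, the opposite extreme occurs.

\begin{crllr}
There is a $C^1$ function $F$ on $\R^2$, with $F(x)-\abs x^2$ convex, such that the divergence $\rho(x,y)=D_F(y,x)$ admits a noiseless problem for which $L_{n,k}\to1$ almost surely as $k/n\to0$.
\end{crllr}

\begin{proof}
Points $x_1,\ldots,x_m$ form a star with hub $h$ exactly when
\[\Lambda_{jl}(F):=F(x_l)-F(h)-\langle\nabla F(x_j),x_l-h\rangle>0\qquad(j\ne l).\]
Each $\Lambda_{jl}$ is linear, and $\abs{\Lambda_{jl}(G)}\le2\abs{x_l-h}\operatorname{Lip}(G)$.

Let $(h_m)_{m\ge2}$ be dense in $\R^2$ and put $F_1(x)=\abs x^2$. At step $m\ge2$ we construct a $C^1$ function $F_m$ and a star for it with $m$ tips and hub $h_m$. First choose $a_m\in(0,2^{-m})$ so small that adding an $a_m$-Lipschitz $C^1$ function changes each functional $\Lambda_{jl}$ of each earlier star by less than $2^{-m}$ times the value it had when that star was created.

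Take distinct unit vectors $e_1,\ldots,e_m$, and put $h=h_m$ and $x_j=h_m+re_j$. As $r\to0$,
\[\Lambda_{jl}(F_{m-1})=o(r),\qquad\Lambda_{jl}(a_m\abs{\,\cdot-h_m})=a_mr\,(1-\langle e_j,e_l\rangle).\]
Fix $r<1/m$ for which the sum of these two quantities is positive for all $j\ne l$. For small enough $b>0$, all the $\Lambda_{jl}$ are then positive on
\[F_m(x)=F_{m-1}(x)+a_m\Big(\sqrt{\abs{x-h_m}^2+b^2}-\sqrt{\abs{h_m}^2+b^2}\Big).\]

The added terms are convex, vanish at the origin, and have gradients bounded by $a_m$. So $F=\lim F_m$ is $C^1$ and $F(x)-\abs x^2$ is convex. The function $\rho$ is jointly continuous and satisfies $\rho(x,y)\ge\abs{x-y}^2$, so it is a divergence. By the choice of the $a_m$, all our stars remain stars for $F$. Every disc contains infinitely many of them, and their radii tend to $0$ by local uniform continuity of $\rho$. Corollary \ref{c:baire} finishes the proof.
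\end{proof}

\section{The $1$-nearest neighbour classifier}\label{s:1nn}

It remains to prove (2)$\Rightarrow$(4) in Theorem \ref{th:equiv}. This is the computation of Cover and Hart \cite{CH}; compare \cite[Sect.~7]{P}. Given $X=x$, the $1$-NN rule errs with probability
\[\E\big[\eta(x)\big(1-\eta(X_{(1)}(x))\big)+(1-\eta(x))\,\eta(X_{(1)}(x))\big]\le2\eta(x)(1-\eta(x))+\Delta_{n,1}(x).\]
Under (2), almost every $x$ is a Lebesgue point of $\eta$, as noted in Subsection \ref{ss:21}. Lemma \ref{l:leb} and dominated convergence give
\[\limsup_{n\to\infty}\E L_{n,1}\le2\,\E\big[\eta(X)(1-\eta(X))\big]\le2\ell^*.\]
This completes the proof of Theorem \ref{th:equiv}.

By condition (5), no weaker form of this inequality holds in a larger class of Suslin domains. If $\liminf_n\E L_{n,1}\le\Phi(\ell^*)$ for all problems, where $\Phi$ is any function with $\Phi(0)<1$, then the Cover--Hart bound $2\ell^*$ holds as well.

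\end{document}
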